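# Replacing Luck by Links: The Threshold Window of Election Control via Social Influence

Claude

*Autonomous unpublished manuscript*

**Abstract:** A campaign that adds links to a social network must choose them before it sees how its message spreads. We ask how many links separate a remote chance of victory from near certainty. Consider $n$ voters, $m$ candidates, any scoring rule, and any network under the Independent Cascade or Linear Threshold Model. Assume that every voter can be given a link that transmits surely, and that the target candidate would lead by $\beta n$ points if all voters were influenced. We prove that if some set of links wins with probability $p$, then $O\big((n^2\log(m/(p\varepsilon))/\beta)^{1/3}\big)$ further links win with probability $1-\varepsilon$. A randomized polynomial-time algorithm matches the resulting total budget up to a logarithmic factor, however small $p$ is. The dependence on $n$ and $p$ is optimal for the Linear Threshold Model. For the Independent Cascade Model on acyclic networks, with $\beta,p,\varepsilon$ fixed, the worst-case exponent of $n$ is $3/5$. With cycles it lies between $3/5$ and $2/3$.

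**Keywords:** computational social choice; election control; link recommendation; probability of victory; sharp thresholds

## 1. Introduction

Corò, D'Angelo and Velaj [1] introduced election control by link recommendation. A manipulator adds at most $B$ links from the supporters of a target candidate, a message spreads at random, and every voter it reaches ranks the target one place higher. Their stated goal is to maximize the target's chance of winning. Their theorem concerns a proxy, the expected margin of victory. The probability of victory itself is NP-hard to approximate within any factor when seeds are selected [2].

We study how this probability depends on the budget. If voters were reached independently, the number of influenced voters would fluctuate by about $\sqrt n$, and about $\sqrt n$ links would turn a close race into a safe one. In a network, a single edge can decide half of the votes. An outcome can also hinge on many edges, none of which can be identified in advance. It is therefore conceivable that a candidate wins with probability $1\%$ and still needs $\Omega(n)$ links to reach $99\%$.

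We show that, under two natural assumptions, this happens on no network. We also show that the $\sqrt n$ estimate is false in general.

### 1.1. Original Contribution

Our upper bounds assume *sure links*: each voter can be given a link of probability one. Weaker links cost an extra factor if enough of them are available (Remark 1). For scoring rules we also assume *headroom* $\beta$: the target would lead by $\beta n$ if everyone were influenced. Headroom is automatic with two candidates and cannot be dropped with three.

- **Threshold window.** In every triggering model, a class that includes Independent Cascade and Linear Threshold, $20\,(n^2\ln(6m/(p\varepsilon))/\beta)^{1/3}$ further links raise the probability of victory from $p$ to $1-\varepsilon$ (Theorem 1). For fixed $m,\beta,\varepsilon$, even a chance of $e^{-o(n)}$ is within $o(n)$ links of a safe victory. A variant covers all anonymous monotone rules, with a bound that depends on the number of distinct rankings, when the lucky victory has a cushion of the same order (Corollary 2).
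- **Algorithm.** A greedy algorithm matches the total budget of Theorem 1 within a logarithmic factor. Its running time is polynomial and independent of $p$ (Theorem 2).
- **Lower bounds.** With two candidates, raising the probability from $e^{-O(t)}$ to $1/2$ can require $\Omega(n^{2/3}t^{1/3})$ links under Linear Threshold, which matches Theorem 1. Under Independent Cascade it can require $\Omega(n^{3/5}t^{2/5}/\log^4 n)$ links. Both examples are acyclic (Theorem 3).
- **Acyclic networks.** Under Independent Cascade on acyclic networks, with $\beta,p,\varepsilon$ fixed, $O(n^{3/5}\log^{2/5}n)$ links suffice (Theorem 4).

## 2. Related Work

Wilder and Vorobeychik [2] introduced election control by seeding. Besides the hardness result above, they gave a bicriteria guarantee for the probability of victory. It compares against the best chance of converting a multiple of the required number of voters, and it never exceeds that chance. Constant-factor approximations of the expected margin are known for links [1] and for scoring rules under Linear Threshold [3]. Castiglioni et al. [4] proved inapproximability for richer messages and general edge modifications. Haddadan et al. [5] studied the complexity of rank manipulation under linear influence.

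The closest result we know is that of Zhang et al. [6], who minimize the number of seeds needed to reach a quota with a given probability. Their additive error depends on the standard deviation of the cascade size. They bound it by $O(\sqrt n)$ on one-way bipartite graphs, but on general graphs the standard deviation can be linear in $n$. The general variance bound of Sadeh et al. [7] is at least the square of the mean, so it does not remove this obstacle. Our Theorem 2 needs no concentration assumption, and its benchmark may succeed with exponentially small probability.

For independent ballots, the power of a manipulating coalition changes at size $\Theta(\sqrt n)$ [8–10]. For general functions of independent bits, a coalition fixed in advance may need almost linear size [11]. Our problem lies between these two cases.

We borrow several ideas. Explaining an upper tail by a small planted structure, found through high moments, comes from Janson et al. [12] and Harel et al. [13]. Backward searches from random nodes are used by Borgs et al. [14]. The algorithm of Section 6 is the truncated greedy method of [15,16]; the new part is the benchmark it meets. Section 8 combines a correlation inequality of van den Berg et al. [17] with a Cauchy–Schwarz step modelled on O'Donnell and Servedio [18]. Our lower bounds are built from the classical Wright–Fisher and Reed–Frost chains.

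## 3. Preliminaries

### 3.1. Diffusion Models

Let $G=(V,E)$ be a directed graph with $n$ nodes and a nonempty seed set $A_0$. In a *triggering model* [19], each node $v$ draws a random set $\omega_v$ of its incoming edges, independently of the other nodes. These edges are *live*, and $\omega=(\omega_v)_{v\in V}$ is the *outcome*. A node is *active* if a live path leads to it from $A_0$.

In the Independent Cascade Model (ICM), all edges are live independently. In the Linear Threshold Model (LTM), each node has at most one live incoming edge, and each edge is chosen with probability equal to its weight.

For $Z\subseteq V$, let $A(Z,\omega)$ be the set of nodes reachable from $A_0\cup Z$ in $\omega$. A *weight function* is a map $f:V\to\mathbb R_{\ge0}$, extended to sets by summation.

### 3.2. Correlation Inequalities

We use two facts about independent edges. Harris' inequality [20] states that $\Pr[\mathcal A\cap\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B]$ when $\mathcal A$ is increasing and $\mathcal B$ is decreasing.

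For the second, fix a node $o$ of a directed graph, and let $a(X)$ be the probability that no node of $X$ is reachable from $o$. Then, for all node sets $X$ and $Y$ ([17], Theorem 3.1),

$$a(X)\,a(Y)\le a(X\cup Y)\,a(X\cap Y).\tag{1}$$

## 4. Problem Statement

The nodes are voters, and each ranks $m\ge2$ candidates, including the target $c_*$. The winner is chosen by a scoring rule, scaled so that the largest difference between consecutive scores is $1$. Plurality, veto and Borda are examples. As in [1,2], each active voter moves $c_*$ up by one position, unless $c_*$ is already first.

Let $g(v)\in[0,1]$ be the score that $c_*$ gains when $v$ is active. For a rival $c$, let $g_c(v)=g(v)$ if $v$ ranks $c$ immediately above $c_*$, and $g_c(v)=0$ otherwise. Thus $\sum_c g_c=g$. If $D_c$ is the initial lead of $c$ over $c_*$, an active set $A$ gives the margins

$$M_c(A)=g(A)+g_c(A)-D_c,\qquad M(A)=\min_{c\ne c_*}M_c(A).\tag{2}$$

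The target *wins* if $M(A)>0$.

The manipulator chooses from a set $\mathcal L$ of admissible *links*. A link is an extra edge from a seed to a voter. It is live with its own probability, independently of everything else. Adding links to a triggering model therefore gives a triggering model. Let $\mathrm{OPT}(B)$ be the largest probability of victory attainable with at most $B$ links.

Our assumptions are the following.

- **Sure links.** Every non-seed voter has an admissible link of probability $1$. Adding it is equivalent to making that voter a seed.
- **Headroom $\beta$.** We have $M(V)\ge\beta n\ge1$.

With two candidates $M(V)=n$, so $\beta=1$.

The following example shows why headroom is needed. Under plurality, let the only seed rank $c_*$ first, let $s$ voters rank $c_1\succ c_2\succ c_*$, and let $s$ voters rank $c_2\succ c_*\succ c_1$. Each voter of the last group has an edge from the seed with probability $1-1/s$. The target needs all of them, so $\mathrm{OPT}(B)=(1-1/s)^{s-B}$ for $B\le s$. Going from about $1/e$ to $0.9$ costs $\Omega(n)$ links.

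## 5. Threshold Result

The idea is to imitate a lucky outcome. We sample a winning outcome, choose a few of its active voters at random, and trace how the message reached them. We then link every voter met on the way. A sparse random set of additional links keeps the traces short. The next lemma shows that these links recover almost all of the lucky score in an independent cascade.

**Lemma 1.** *Fix a triggering model, an event $\mathcal E$ of probability at least $p>0$, and $h\in(0,1]$. Let $\omega,U,\eta$ be independent, where $\omega$ is an outcome conditioned on $\mathcal E$, the set $U$ contains each voter independently with probability $h$, and $\eta$ is an unconditioned outcome. For every weight function $f$ and integer $r\ge1$, there is a random set $Z$, constructed without looking at $\eta$, such that $\mathbb E|Z|\le r/h$ and, for every $\Lambda>0$,*

$$\Pr\Big[f(A(U\cup Z,\eta))<e^{-\Lambda/r}f(A(\emptyset,\omega))\Big]\le e^{-\Lambda}/p .$$

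**Proof.** The *search from $w$* is a backward breadth-first search along the live edges of $\omega$, with ties broken in a fixed order. It stops when it visits a node of $A_0\cup U$ or runs out of nodes. At every other visited node $v$, it reads $\omega_v$. For a tuple $W=(w_1,\dots,w_r)\in V^r$, let $Z_W(\omega)$ be the set of nodes read by the searches from $w_1,\dots,w_r$.

Put $X=f(A(\emptyset,\omega))$. If $X=0$, take $Z=\emptyset$; the bad event cannot occur. Otherwise, draw $w_1,\dots,w_r$ independently from $A(\emptyset,\omega)$ with probabilities proportional to $f$, and take $Z=Z_W(\omega)$.

Given $\omega$ and $W$, each search follows a fixed list and stops no later than the first member of the independent set $U$. Hence $\mathbb E|Z|\le r/h$.

For the probability bound, fix $U$. Let $\omega^W$ agree with $\omega$ on $Z_W(\omega)$ and with $\eta$ elsewhere. It has three properties.

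(a) *If $W$ is fixed and $\omega$ is unconditioned, then $\omega^W$ has the law of $\eta$.* The searches depend only on what they read. So $\omega^W$ equals a given outcome $\xi$ exactly when $\omega$ agrees with $\xi$ on $Z_W(\xi)$ and $\eta$ agrees with $\xi$ elsewhere. By independence across nodes, this has probability $\Pr[\eta=\xi]$.

(b) *If $W\subseteq A(\emptyset,\omega)$, then $W\subseteq A(U,\omega^W)$.* Each search ends in $A_0\cup U$, and every edge of the path it finds enters a node that was read.

(c) *$A(U,\omega^W)\subseteq A(U\cup Z_W(\omega),\eta)$.* After its last node in $A_0\cup U\cup Z_W(\omega)$, a live path of $\omega^W$ uses only edges of $\eta$.

Write $Y_W=f(A(U,\omega^W))$ and $f^W=\prod_i f(w_i)$. Below, sums range over tuples with $f^W>0$. We remove the conditioning on $\mathcal E$ at the cost of a factor $1/p$. By (c), the bad event has probability at most

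$$\frac1p\sum_W f^W\,\mathbb E\Big[X^{-r};\ W\subseteq A(\emptyset,\omega),\ Y_W<e^{-\Lambda/r}X\Big],$$

where $\omega$ is now unconditioned. On the indicated event, (b) gives $W\subseteq A(U,\omega^W)$. In particular $Y_W>0$, and $X^{-r}\le e^{-\Lambda}Y_W^{-r}$. Applying (a) to each $W$ separately, we bound the expression by

$$\frac{e^{-\Lambda}}p\sum_W f^W\,\mathbb E\Big[f(A(U,\eta))^{-r};\ W\subseteq A(U,\eta)\Big].$$

This is at most $e^{-\Lambda}/p$, because $\sum_{W\in A^r}f^W=f(A)^r$ for every set $A$. $\square$

We can now prove the main theorem.

**Theorem 1.** *Consider any triggering model and any scoring rule, with sure links and headroom $\beta$. Let $p\in(0,1]$ and $\varepsilon\in(0,1)$. If a link set $S_0$ wins with probability at least $p$, then one can add at most*

$$20\left(\frac{n^2}{\beta}\,\ln\frac{6m}{p\varepsilon}\right)^{1/3}$$

*links to $S_0$ so that $M\ge1$, and hence $c_*$ wins, with probability at least $1-\varepsilon$.*

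**Proof.** Regard $S_0$ as part of the network, and put

$$\Lambda=\ln\frac{6m}{p\varepsilon},\qquad h=\Big(\frac{32\Lambda}{\beta n}\Big)^{1/3},\qquad x=\frac{h\beta n}{8}.$$

Since $6\cdot32^{1/3}<20$, it suffices to use at most $6hn$ links. If $h>1$, link every voter. Otherwise, $h\beta n=32\Lambda/h^2\ge32\Lambda$.

*Step 1: make the lucky victory comfortable.* Give every voter an auxiliary link of probability $h$, and let $U'$ be the set of voters whose auxiliary link is live. Suppose the original network produces a winning active set $A$. The new active set contains $A\cup U'$.

Given $A$, the variable $M_c(A\cup U')$ is a positive constant plus a sum of independent terms in $[0,2]$. Its mean is

$$(1-h)M_c(A)+hM_c(V)\ge h\beta n=8x.$$

By the Chernoff bound, it is below $4x$ with probability at most $e^{-h\beta n/16}\le1/(2m)$. So, in the model with auxiliary links, the event $\mathcal E=\{M\ge4x\}$ has probability at least $p/2$.

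*Step 2: imitate it.* Consider the $m$ weight functions $g$ and $g_c$, for $c\ne c_*$. Their total weights sum to at most $2n$. To each such $f$ with $f(V)>x$, apply Lemma 1 in the model with auxiliary links, with

$$r_f=\lceil\Lambda f(V)/x\rceil\le2\Lambda f(V)/x.$$

Use the same $\omega,U,\eta$ each time, and let $Z$ be the union of the resulting sets. Then

$$\mathbb E|Z|\le\frac{4\Lambda n}{xh}=\frac{32\Lambda}{\beta h^2}=hn.$$

We have $(1-e^{-\Lambda/r_f})f(V)\le x$. So, except with probability $2me^{-\Lambda}/p=\varepsilon/3$, all these functions satisfy

$$f(A(U\cup Z,\eta))\ge f(A(\emptyset,\omega))-x.$$

Functions with $f(V)\le x$ satisfy this trivially. Since $\omega\in\mathcal E$, formula (2) then gives $M(A(U\cup Z,\eta))\ge4x-2x\ge1$.

*Step 3: fix the links.* Let $T$ consist of $U$, $Z$, and the voters whose auxiliary link is live in $\eta$. The set $T$ is independent of the non-auxiliary part of $\eta$, and $\mathbb E|T|\le3hn$. With sure links to $T$ and no auxiliary links, the probability that $M<1$ is at most $\varepsilon/3$ on average over $T$.

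By Markov's inequality, this probability exceeds $\varepsilon$ with probability at most $1/3$ over $T$, and $|T|>6hn$ with probability at most $1/2$. Some $T$ avoids both. $\square$

The theorem controls the optimal probability on both sides of the critical budget.

**Corollary 1.** *Under the assumptions of Theorem 1, let $B^*$ be the least budget with $\mathrm{OPT}(B^*)\ge1/2$. For an integer $k\ge1$, put $\delta_k=12m\exp(-\beta k^3/(8000n^2))$. Then*

$$\mathrm{OPT}(B^*+k)\ge1-\delta_k,\qquad\text{and, if }k<B^*,\qquad \mathrm{OPT}(B^*-k-1)\le\delta_k.$$

**Proof.** We may assume $\delta_k<1$. The first bound is Theorem 1 with $p=1/2$ and $\varepsilon=\delta_k$. If the second failed, Theorem 1 with $p=\delta_k$ and $\varepsilon=1/2$ would give $\mathrm{OPT}(B^*-1)\ge1/2$. $\square$

Lemma 1 also applies beyond scoring rules. Call a rule *monotone* if moving $c_*$ up in a ballot never turns a victory of $c_*$ into a defeat. An active set *wins with cushion $k$* if it still wins after any at most $k$ of its members are removed. The next statement does not need headroom.

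**Corollary 2.** *Consider any triggering model with sure links, any anonymous monotone rule, and a profile with $s$ distinct rankings. Put $\Lambda=\ln(3s/(p\varepsilon))$ and $k=(sn^2\Lambda)^{1/3}$. If a link set wins with cushion $k$ with probability at least $p$, then at most $6k$ further links win with probability at least $1-\varepsilon$.*

**Proof.** If $k>n$, link everyone. Otherwise, let $\mathcal E$ be the event of winning with cushion $k$. Apply Lemma 1 to the indicator function of each ranking, with $h=k/n$ and $r=\lceil n\Lambda/k\rceil$. The expected number of linked voters is at most $hn+sr/h\le3k$.

Except with probability $\varepsilon/3$, the shortfalls of the $s$ counts relative to the lucky outcome sum to at most $n\Lambda/r\le k$. Anonymity, monotonicity and the cushion then give a victory. Conclude as in Step 3. $\square$

**Remark 1 (weaker links).** Suppose that, instead of a sure link, every non-seed voter has at least $\kappa=\lceil q^{-1}\ln(n/\varepsilon)\rceil$ admissible links of probability at least $q$. Replace each sure link by $\kappa$ of these. Every targeted voter then has a live link, except with total probability $n(1-q)^\kappa\le\varepsilon$. So Theorems 1 and 4 and Corollary 2 hold with $\kappa$ times as many further links and failure probability $2\varepsilon$.

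## 6. Finding the Links in Polynomial Time

The proof of Theorem 1 starts from $S_0$ and samples an event of probability about $p$. An efficient algorithm may have access to neither. However, the theorem guarantees a solution that almost never fails, and a greedy algorithm can compete with such a solution.

Define the *deficiency* of an active set by

$$\Delta(A)=\sum_{c\ne c_*}\max\{0,\,1-M_c(A)\}.$$

It is $0$ when $M(A)\ge1$ and at least $1$ when $c_*$ does not win. Also $\Delta\le2mn$, because $M_c(A)\ge M_c(V)-2n\ge1-2n$.

**Algorithm 1.**

1. Sample $\lceil32(2mn/\varepsilon)^2(|\mathcal L|+n+1)\rceil$ independent outcomes, including the states of all admissible links. Let $\hat\Delta(S)$ be the average deficiency over these outcomes when the links $S$ are added.
2. Start from $S=\emptyset$. While $\hat\Delta(S)>\varepsilon/2$, add the unused link that decreases $\hat\Delta$ the most.
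3. Return $S$.

**Theorem 2.** *Assume sure links, headroom $\beta$, a scoring rule, and a triggering model that can be sampled in polynomial time. Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-e^{-n}$, its output $S$ wins with probability at least $1-\varepsilon$ and satisfies*

$$|S|\le\left\lceil\left(B+20\Big(\frac{n^2}{\beta}\ln\frac{96m^2n}{p\varepsilon}\Big)^{1/3}\right)\ln\frac{8mn}{\varepsilon}\right\rceil$$

*for all $B$ and $p>0$ with $\mathrm{OPT}(B)\ge p$.*

**Proof.** Since $\hat\Delta(\mathcal L)=0$, there are at most $|\mathcal L|$ iterations. By Hoeffding's inequality and a union bound over the $2^{|\mathcal L|}$ link sets, with probability at least $1-e^{-n}$ every $\hat\Delta(S)$ is within $\varepsilon/8$ of its expectation. Assume this holds. The output then has expected deficiency at most $5\varepsilon/8$, so it fails to win with probability less than $\varepsilon$.

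Let $K$ be the factor multiplying $\ln(8mn/\varepsilon)$ in the statement. Theorem 1, with failure probability $\varepsilon/(16mn)$, gives a set $S^*$ of at most $K$ links with expected deficiency at most $\varepsilon/8$. Thus $\hat\Delta(S^*)\le\varepsilon/4$.

In a fixed outcome, $M_c$ is a constant plus a weighted coverage function of the link set. Hence $\min\{M_c,1\}$ is monotone and submodular, and so is $-\hat\Delta$. Each iteration therefore multiplies $\hat\Delta(S)-\varepsilon/4$ by at most $1-1/K$. After $\lceil K\ln(8mn/\varepsilon)\rceil$ iterations, this quantity is at most $\varepsilon/4$. $\square$

Theorems 1 and 2 use only the form (2) of the margins. They therefore also apply to the seed minimization problem of [6] on arbitrary graphs, whenever the quota is below the size of the target set by $\Omega(n)$.

## 7. Lower Bounds

We build networks in which the number of unreached voters fluctuates widely, although no single link helps much. The next lemma turns such a network into an election.

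**Lemma 2.** *In a network with $n'$ nodes, call some of the non-seed nodes followers. Let $Y$ be the number of inactive followers, and let $y=\mathbb EY>0$. Suppose that $\operatorname{Var}Y\le y^2/16$, and that seeding any one node lowers $\mathbb EY$ by at most $\mu$, where $\mu\ge1$. By adding at most $n'$ isolated voters, one obtains a two-candidate election such that:*

1. *without links, $c_*$ wins exactly when $Y\le y/8$;*
2. *every set of at most $y/(16\mu)$ links wins with probability less than $1/2$.*

**Proof.** Add $n'-2\lfloor y/8\rfloor-1$ isolated voters. These and the followers prefer the rival, and all other nodes prefer $c_*$. If $Y'$ followers are inactive and $j$ isolated voters are active, then $c_*$ wins exactly when $Y'-j\le\lfloor y/8\rfloor$. This proves the first claim.

With at most $y/(16\mu)$ links, we have $j\le y/16$, $Y'\le Y$ and $\mathbb E[Y-Y']\le y/16$. Victory requires $Y'\le3y/16$. Hence it requires $Y<y/2$ or $Y-Y'\ge5y/16$. By the inequalities of Chebyshev and Markov, these events have probabilities at most $1/4$ and $1/5$. $\square$

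**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every integer $t\ge1$ and every integer $\ell\ge C$, the following two-candidate elections exist on acyclic networks. In both, $c_*$ wins without links with probability at least $e^{-Ct}$.*

*(a) Under the LTM, $n=\Theta(t\ell^3)$, and winning with probability $1/2$ requires at least $c\,n^{2/3}t^{1/3}$ links.*

*(b) Under the ICM, $n=\Theta(t\ell^5\log^3\ell)$, and winning with probability $1/2$ requires at least $c\,n^{3/5}t^{2/5}/\log^4n$ links.*

*Both bounds hold even if sure links are available.*

**Proof of (a).** Put $N=\ell^2$, $F=\ell^3$ and $\delta=32/\ell\le1/2$. The network has one seed and $t$ disjoint blocks. A block has layers $0,\dots,\ell$ of $N$ nodes each, and $F$ followers.

- Each node of layer $0$ has one incoming edge, from the seed, of weight $1-\delta$.
- Each node of a later layer has an edge of weight $1/N$ from every node of the previous layer.
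- Each follower has an edge of weight $1/N$ from every node of layer $\ell$.

A follower thus has one uniformly random ancestor in each layer. It is inactive exactly when its ancestor in layer $0$ is. So $y=tF\delta=32t\ell^2$. Seeding a node in a layer lowers $\mathbb EY$ by $F\delta/N=32$, and we take $\mu=32$.

Two distinct followers of a block share their ancestor in layer $0$ with probability at most $(\ell+1)/N$. Their covariance is $\delta(1-\delta)$ times that probability. Therefore

$$\operatorname{Var}Y\le t\Big(F\delta+F^2\delta\,\frac{\ell+1}{N}\Big)\le\frac{2tF^2\delta}{\ell}\le\frac{y^2}{16}.$$

By Lemma 2, more than $t\ell^2/16=\Omega(n^{2/3}t^{1/3})$ links are needed.

It remains to bound $\Pr[Y=0]$ from below. In one block, let $X_j$ be the number of ancestors that layer $\ell$ has in layer $\ell-j$. For $1\le x\le N$, inclusion–exclusion gives

$$\mathbb E[X_{j+1}\mid X_j=x]=N\big(1-(1-1/N)^x\big)\le x-\frac{\binom x2}{N}+\frac{\binom x3}{N^2}\le x-\frac{(x-1)^2}{3N}.$$

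By Jensen's inequality, $b_j=\mathbb EX_j-1$ satisfies $b_{j+1}\le b_j-b_j^2/(3N)$. Thus $1/b_{j+1}\ge1/b_j+1/(3N)$, which gives $\mathbb EX_\ell\le1+3\ell\le4\ell$. Using Jensen's inequality again,

$$\Pr[Y=0]\ge\big(\mathbb E(1-\delta)^{X_\ell}\big)^t\ge(1-\delta)^{4\ell t}\ge e^{-256t}.\qquad\square$$

**Proof of (b).** Asymptotic notation refers to $\ell\to\infty$ and is uniform in $t$. Put

$$L=2\ln\ell,\quad \delta=e^{-L}=\ell^{-2},\quad N=\lceil\ell^2L^3\rceil,\quad F=\ell N,\quad x_0=\ell L/2,\quad\lambda=L^2/\ell .$$

The network has one seed and $16t\ell^2$ disjoint blocks. A block has layers $1,\dots,\ell$ of $N$ nodes each, and $F$ followers. It contains all edges of the following kinds:

- from the seed to layer $1$, with probability $1-e^{-x_0/N}$;
- from each layer to the next, with probability $1-e^{-1/N}$;
- from layer $\ell$ to the followers, with probability $1-e^{-\lambda}$.

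Let $X_i$ be the number of active nodes in layer $i$ of a block, and set $X_0=x_0$. A follower is inactive with probability $\bar\delta=\mathbb Ee^{-\lambda X_\ell}$. We claim that

$$\delta\le\Pr[X_\ell=0]\le\bar\delta\le(1+o(1))\,\delta.\tag{3}$$

In other words, an inactive follower almost always belongs to a block whose cascade has died out.

For $s\in(0,\infty]$ and $\sigma=1-e^{-s}$, we have

$$\mathbb E[e^{-sX_{i+1}}\mid X_i=x]=\big(1-\sigma+\sigma e^{-x/N}\big)^N,\tag{4}$$

where $e^{-\infty\cdot0}=1$. We also use the elementary bounds

$$\frac1s+\frac12\le\frac1{1-e^{-s}}\le\frac1s+\frac12+\frac s{12}.$$

By convexity, (4) is at least $e^{-\sigma x}$. Set $s_0=\infty$ and $s_{j+1}=1-e^{-s_j}$. Then $1/s_\ell\ge\ell/2$, and iteration gives $\Pr[X_\ell=0]\ge e^{-s_\ell x_0}\ge\delta$.

For the upper bound, put $\kappa=x_0/N\le1/(2\ell L^2)$. We have $N(1-e^{-x/N})\ge(1-\kappa)\min\{x,2x_0\}$. So (4) is at most $e^{-s'x}+e^{-2s'x_0}$, where $s'=(1-\kappa)\sigma$. Now set $s_0=\lambda$ and $s_{j+1}=(1-\kappa)(1-e^{-s_j})$. This sequence decreases, and iteration gives

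$$\bar\delta\le e^{-s_\ell x_0}+\ell e^{-2s_\ell x_0}.$$

Moreover,

$$\frac1{s_\ell}\le(1-\kappa)^{-\ell}\Big(\frac1\lambda+\frac\ell2+\frac{\ell\lambda}{12}\Big)=\frac\ell2\big(1+O(L^{-2})\big).$$

Hence $s_\ell x_0\ge L-o(1)$. Since $\ell\delta^2=o(\delta)$, this proves (3).

We now check the hypotheses of Lemma 2. We have $y=16t\ell^2F\bar\delta\ge16tF$. The blocks are independent and each contributes at most $F$ to $Y$, so $\operatorname{Var}Y\le Fy\le y^2/16$.

Let $z$ be a node in a layer and $w$ a follower of the same block. The expected number of live paths from $z$ to $w$ is at most $\lambda$. By Harris' inequality, the probability that $z$ reaches $w$ while $w$ is inactive is at most $\lambda\bar\delta$. We may therefore take $\mu=\max\{1,F\lambda\bar\delta\}=O(L^5)$.

Lemma 2 shows that $\Omega(t\ell^3/L^2)$ links are needed. Since $n=\Theta(t\ell^5L^3)$, this is $\Omega(n^{3/5}t^{2/5}/\log^4n)$.

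Finally, for large $\ell$, every block has $X_\ell>0$ with probability at least $(1-\bar\delta)^{16t\ell^2}\ge e^{-20t}$. Conditioned on this event, a follower is inactive with probability at most $(\bar\delta-\delta)/(1-\bar\delta)=o(\delta)$. By Markov's inequality, $Y\le y/8$ then holds with conditional probability at least $1/2$. So $c_*$ wins without links with probability at least $e^{-21t}$. $\square$

## 8. Improving the Bound on Acyclic Networks

We now show that the exponent $3/5$ is correct for the ICM on acyclic networks. The key fact is that, after a few random links are added, a large variance forces the existence of a useful link.

**Lemma 3.** *Consider the ICM on an acyclic network with $n\ge3$ voters and any added links. Suppose every voter has a link of probability at least $h$. Let $A$ be the active set, and let $\mu$ be the largest increase in $\mathbb Eg(A)$ obtainable by seeding one more voter. Then $\operatorname{Var}g(A)$ and $\sum_c\operatorname{Var}g_c(A)$ are both at most $1+n\alpha\mu$, where $\alpha=9\ln n/\sqrt h$.*

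**Proof.** Let $I_w$ indicate that $w$ is inactive. Let $\pi_z(w')$ be the probability that $z$ reaches $w'$ while $w'$ is inactive. Then $\sum_{w'}g(w')\pi_z(w')\le\mu$ for every $z$. For each $w$, we construct numbers $\alpha_w(z)\ge0$ such that

$$\operatorname{Cov}(I_w,I_{w'})\le n^{-2}+\sum_z\alpha_w(z)\pi_z(w')\ \text{ for all }w',\qquad\sum_z\alpha_w(z)\le\alpha.\tag{5}$$

Multiplying by $g(w)g(w')$ and summing over all pairs bounds $\operatorname{Var}g(A)$. The quantity $\sum_c\operatorname{Var}g_c(A)$ is a sum over a subset of these pairs. The bounds in (5) are nonnegative, so the same estimate applies to it.

*Step 1: order the edges.* Replace the seeds and links by a source $o$ with one edge to each voter $v$. This edge is live if $v$ is a seed or has a live link, so its probability is at least $h$. Discard edges of probability zero. Number the edges $e_i=(u_i,z_i)$, for $1\le i\le J$, in reverse topological order of their heads, and let $p_i$ be their probabilities. Indices decrease along every path.

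Let $\Phi_i$ be the set of nodes that reach $w$ through live edges of index at most $i$. Thus $\Phi_0=\{w\}$, and step $i$ adds $u_i$ exactly when $z_i\in\Phi_{i-1}$ and $e_i$ is live.

Let $a_i(\Phi)$ be the probability that $o$ reaches no node of $\Phi$ through live edges of index greater than $i$. By the ordering, $Q_i=a_i(\Phi_i)$ is the conditional probability that $w$ is inactive given the first $i$ edges. In particular, $(Q_i)$ is a martingale.

If $z_i\notin\Phi$, then $a_{i-1}(\Phi)=a_i(\Phi)$. If $z_i\in\Phi$, then

$$a_{i-1}(\Phi)=(1-p_i)\,a_i(\Phi)+p_i\,a_i(\Phi\cup\{u_i\}).\tag{6}$$

When $z_i\in\Phi$ and $a_{i-1}(\Phi)>0$, define

$$\rho_i(\Phi)=1-\frac{a_i(\Phi\cup\{u_i\})}{a_i(\Phi)},\qquad r_i(\Phi)=\frac{p_i(1-p_i)\rho_i(\Phi)}{1-p_i\rho_i(\Phi)}.$$

Otherwise set $r_i(\Phi)=0$.

Suppose $z_i\in\Phi\subseteq\Psi$ and $a_{i-1}(\Psi)>0$. Then $\rho_i(\Psi)\le\rho_i(\Phi)$. This is trivial if $u_i\in\Psi$, and otherwise it is (1) applied to $\Psi$ and $\Phi\cup\{u_i\}$. Since $r_i$ is nondecreasing in $\rho_i$, we obtain

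$$r_i(\Psi)\le r_i(\Phi)\quad\text{whenever }z_i\in\Phi\subseteq\Psi.\tag{7}$$

*Step 2: bound the covariance.* Run the same process $\Phi'_i$ from $w'$ in an independent outcome. Put $\Psi_i=\Phi_i\cup\Phi'_i$ and $H_i=a_i(\Psi_i)$. Then $H_0=\mathbb E[I_wI_{w'}]$ and $\mathbb EH_J=\mathbb EI_w\,\mathbb EI_{w'}$.

If $z_i$ lies in at most one of $\Phi_{i-1}$ and $\Phi'_{i-1}$, step $i$ does not change $H$ in conditional expectation. If it lies in both, $u_i$ is added with probability $2p_i-p_i^2$ rather than $p_i$. By (6), the conditional expected decrease of $H$ is then

$$p_i(1-p_i)\big(a_i(\Psi_{i-1})-a_i(\Psi_{i-1}\cup\{u_i\})\big)=r_i(\Psi_{i-1})\,a_{i-1}(\Psi_{i-1}).$$

By (7), in all cases the conditional expected decrease is at most

$$r_i(\Phi_{i-1})\cdot\mathbf 1[z_i\in\Phi'_{i-1}]\,a_{i-1}(\Phi'_{i-1}).$$

The factor after the dot is independent of the process $\Phi$. Its mean is $\pi_{z_i}(w')$, because every path from $z_i$ to $w'$ uses only indices below $i$.

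Let $\tau$ be the first index with $Q_\tau\le n^{-2}$, or $J$ if there is none. Since $0\le H_i\le Q_i$, we have $\mathbb E[H_\tau-H_J]\le n^{-2}$. The covariance bound in (5) follows with

$$\alpha_w(z)=\mathbb E\sum_{i\le\tau:\ z_i=z}r_i(\Phi_{i-1}).$$

*Step 3: bound the total weight.* Write $r_i=r_i(\Phi_{i-1})$. Call step $i\le\tau$ *relevant* if $z_i\in\Phi_{i-1}$ and $u_i\notin\Phi_{i-1}$. Other steps have $r_i=0$. A relevant step enlarges $\Phi$ with probability $p_i$, so

$$\mathbb E\sum_{i\text{ relevant}}p_i=\mathbb E|\Phi_\tau|-1\le\frac{1+2\ln n}{h}.\tag{8}$$

To justify the inequality, assume $\tau\ge1$ and split $\Phi_{\tau-1}$ in two parts. The voters whose source edge has been revealed all have a non-live source edge, since $Q_{\tau-1}>0$. Their number is at most the number of failures before a first success in trials of probability at least $h$, so its mean is at most $1/h$. If $b$ voters remain, then $n^{-2}<Q_{\tau-1}\le(1-h)^b$, so $b\le2\ln n/h$. Finally, step $\tau$ adds at most one node.

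Next put $\theta=1/(2\ln n)\le1/2$ and $\varphi(x)=1+\theta(x-1)-x^\theta$. Then $\varphi\ge0$ on $[0,\infty)$, and Taylor's theorem gives $\varphi(x)\ge\theta(1-x)^2/4$ on $[0,1]$.

For $i\le\tau$, the ratio $\xi_i=Q_i/Q_{i-1}$ has conditional mean $1$. By (6), it equals $1-r_i/p_i$ when $e_i$ is live. Also $Q_{i-1}^\theta\ge1/e$. Conditionally on the past, therefore,

$$\mathbb E[Q_{i-1}^\theta-Q_i^\theta]=Q_{i-1}^\theta\,\mathbb E\varphi(\xi_i)\ge\frac{\theta}{4e}\cdot\frac{r_i^2}{p_i}.$$

Summing over $i\le\tau$ gives $\mathbb E\sum_{i\le\tau}r_i^2/p_i\le8e\ln n$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_z\alpha_w(z)=\mathbb E\sum_{i\le\tau}r_i\le\sqrt{\frac{(1+2\ln n)\,8e\ln n}{h}}\le\alpha.\qquad\square$$

With this lemma, the greedy rule of [1], which maximizes only the expected score, also secures the victory once some random links are present.

**Theorem 4.** *Fix $\beta,p,\varepsilon>0$. Consider the ICM on an acyclic network, with any scoring rule, any number of candidates, sure links and headroom $\beta$. If a link set wins with probability at least $p$, then $O(n^{3/5}\log^{2/5}n)$ further links win with probability at least $1-\varepsilon$. The implied constant depends only on $\beta,p,\varepsilon$.*

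**Proof.** Add the given links, and give every voter an auxiliary link of probability $h=(\ln n/n)^{2/5}$. With $\alpha$ as in Lemma 3, put

$$\zeta=\min\{p,\varepsilon\}/3,\qquad\sigma=\sqrt{8n\alpha/\zeta}.$$

Both $hn$ and $\sigma$ are $O(n^{3/5}\log^{2/5}n)$. We may assume $n\ge3$ and $2\sigma\le\beta n/2$, since otherwise $n$ is bounded and we link everyone.

Add sure links one at a time, each maximizing the increase in $\mathbb Eg(A)$. After $i$ links, let $\mu_i$ be the best available increase, and let $\bar M_i=\min_c\mathbb EM_c(A)$. By (2),

$$\bar M_{i+1}\ge\bar M_i+\mu_i.$$

By Lemma 3 and Chebyshev's inequality, with probability at least $1-\zeta$, the variables $g(A)$ and $g_c(A)$ are all within $\frac\sigma2\sqrt{1+\mu_i}$ of their means. On that event,

$$|M(A)-\bar M_i|\le\sigma\sqrt{1+\mu_i}.$$

The target wins with probability at least $p>\zeta$, so $\bar M_i>-\sigma\sqrt{1+\mu_i}$ for every $i$. We stop as soon as $\bar M_i>\sigma\sqrt{1+\mu_i}$, when the target wins with probability at least $1-\zeta$. At every earlier step,

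$$\mu_i\ge\bar M_i^2/\sigma^2-1.\tag{9}$$

We count these steps in two groups.

- Suppose $|\bar M_i|<2\sigma$. Some rival has $\mathbb EM_c(A)\le\beta n/2$. Headroom gives $\mathbb Eg(V\setminus A)\ge\beta n/4$, so $\mu_i\ge\beta/4$. There are at most $16\sigma/\beta+1$ such steps.
- Suppose $2^j\sigma\le|\bar M_i|<2^{j+1}\sigma$ for some $j\ge1$. By (9), $\mu_i\ge4^j/2$. There are at most $2(2\sigma/2^j+1)$ such steps. Since $\mu_i\le n$, only $O(\log n)$ values of $j$ occur.

The procedure therefore stops after $O(\sigma/\beta+\sigma+\log n)$ steps.

Finally, as in Step 3 of Theorem 1, we can fix the set of live auxiliary links so that it has size at most $2hn$ and the failure probability is at most $3\zeta\le\varepsilon$. Replace those links by sure links. $\square$

## 9. Conclusions

With sure links and linear headroom, the probability of winning under a scoring rule has a threshold of sublinear width in the link budget, on every network and in every triggering model. For a fixed number of candidates, a chance $p$ of victory can be turned into near certainty with $O(n^{2/3}\log^{1/3}(2/p))$ links, and this is optimal under the Linear Threshold Model. For those who monitor elections, this means that a very small simulated probability of an upset does not show that the result would withstand $o(n)$ added links.

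We have not determined the exponent for the Independent Cascade Model on networks with cycles. Theorems 1 and 3 place it between $3/5$ and $2/3$. We conjecture that it is $3/5$, but the proof of Lemma 3 depends on a topological order. It also remains open whether Theorem 4 can match the dependence on $p$ in Theorem 3(b).
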